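# Consistency of shared kernel Bayesian tests with infinitely many unknown kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared kernel tests compare groups by asking whether they place the same weights on a common set of mixture components. We study the nonparametric version, known as the common atoms model, in which the components are unknown and the weights have Dirichlet process stick-breaking priors. Hyperparameters are fixed and group sizes grow proportionally. For arbitrary kernels, we prove that the Bayes factor for a true null hypothesis grows faster than every power of the sample size, provided that the density is in the Kullback–Leibler support of the prior and is not a limit of mixtures with boundedly many components. For univariate normal kernels with the usual conjugate base measure, the two-group test is consistent at every pair of densities in the support, and the rate under the null is polynomial exactly at finite normal mixtures. For truncated normal kernels with parameters in a compact rectangle, it is consistent under the null for every distribution on the unit interval, however badly the model is misspecified.

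*Some key words:* Bayes factor; Common atoms model; Dirichlet process mixture; Misspecification; Nonparametric Bayes inference; Two-sample test.

## 1. Introduction

### 1.1. Motivation

Lock & Dunson (2015) screen for differences between groups by writing each distribution as a mixture of the same $K$ kernels and testing equality of the weights. With known component memberships, they find that the Bayes factor for a true null grows like $N^{(K-1)/2}$. Their consistency theorem treats the kernels as known, and it excludes distinct distributions that have the same best approximation in the dictionary. In applications the kernels are learned from the data, a case they examine by simulation.

A general test for equality of distribution needs unknown kernels and no bound on $K$. Consistency under the alternative then follows from standard arguments. The difficulty is the null. Both hypotheses approximate the truth arbitrarily well, and each marginal likelihood carries a complexity penalty that is generally known, at best, up to logarithmic factors in its exponent. Separate bounds of that accuracy cannot determine which marginal likelihood is larger.

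We prove three results for stick-breaking weights with fixed hyperparameters.

First, consider any kernel family on any sample space. Suppose that the common density is in the Kullback–Leibler support and cannot be approximated using boundedly many components. Then evidence for equality grows faster than any power of $N$. No further smoothness, tail, entropy or identifiability condition is used. The result extends to any fixed number of independent samples.

Second, for univariate normal kernels and a class of base measures that includes the conjugate one, we also settle the remaining case of finite mixtures. The two-group test is therefore consistent under both hypotheses throughout the Kullback–Leibler support.

Third, take the truncated normal kernels that Lock and Dunson use for methylation data, with parameters restricted to a compact rectangle. The two-group test is then consistent under the null with no assumption on the common distribution on $[0,1]$.

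### 1.2. Related work

The prior is a dependent Dirichlet process with common atoms (MacEachern, 1999; Hatjispyros et al., 2016). Combined with a random partition of the groups, it is the model that Denti et al. (2023) use to cluster distributions. We know of no earlier proof that this model consistently identifies equal distributions.

Other mixture-based tests are given by Borgwardt & Ghahramani (2009), Bhattacharya & Dunson (2012), Camerlenghi et al. (2019) and Beraha et al. (2021). The last of these discuss the obstacle created when both hypotheses have the Kullback–Leibler property, and leave null consistency open for their semi-hierarchical prior. Our results answer the corresponding question for common atoms. Null consistency is known for tests of other kinds, including truncated Pólya trees (Holmes et al., 2015) and cross-validation Bayes factors (Hart et al., 2020). Ghosal et al. (2008) compare models through their prior concentration, and Hairault et al. (2022) compare a finite mixture with a Dirichlet process location mixture for one sample.

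Several of our tools are established. Discarding events of exponentially small prior predictive probability goes back to Schwartz (1965) and Barron (1988). Treating group labels as random is familiar for contingency tables (Gunel & Dickey, 1974). The change of measure under misspecification is that of Kleijn & van der Vaart (2006), and our use of resolution of singularities follows Watanabe (2009). Ascolani (2026) bounds the posterior mass of surplus stick-breaking components at a finite mixture for one sample, which is related to Step 2 of Appendix A.4. The main new ingredients are the comparison in Lemma 1 and a transfer of mass between groups that leaves the pooled likelihood unchanged.

## 2. Model

### 2.1. Shared kernel mixtures

Let $f_\theta(x)$, $\theta\in\Theta$, be jointly measurable probability densities with respect to a $\sigma$-finite measure. Fix $\alpha>0$ and a probability measure $H$ on $\Theta$. Draw $\theta_k\sim H$ and $V_k\sim\mathrm{Be}(1,\alpha)$ independently, and put $R_0=1$,
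$$R_k=\prod_{l\le k}(1-V_l),\qquad \pi_k=V_kR_{k-1},\qquad G=\sum_{k\ge1}\pi_k\delta_{\theta_k},\qquad f_G=\int f_\theta\,dG(\theta).$$
Then $G$ is a Dirichlet process with parameter $\alpha H$. A density $f$ is *in the support* if $\operatorname{pr}\{\mathrm{KL}(f\,\|\,f_G)<\epsilon\}>0$ for all $\epsilon>0$. Wu & Ghosal (2008) give sufficient conditions for many kernels.

We say that $f$ has *infinite order* if, for every $K$, there is a bounded measurable function $\phi$ with values in some $\mathbb R^d$ such that
$$\inf\Big\{\Big|\int\phi f_G-\int\phi f\Big|:\ G\text{ has at most }K\text{ atoms}\Big\}>0. \tag{1}$$
For normal kernels in any dimension, every density other than a finite normal mixture has infinite order. This is because mixtures of $K$ possibly degenerate normal distributions form a weakly closed set.

### 2.2. Testing and screening

We observe a fixed number of independent samples. Sample $j$ consists of the first $N_j$ terms of an independent sequence with distribution $F^{(j)}$, whose density, when it is assumed to exist, is $f^{(j)}$. Throughout, $N=\sum_jN_j\to\infty$ and each $N_j/N$ has a positive limit.

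A hypothesis is a partition $S$ of the samples. All samples use the same atoms $\theta_1,\theta_2,\ldots$. Samples in one block share a weight sequence, and different blocks have independent weight sequences. Write $m_S$ for the marginal likelihood. Call $S$ *correct* if samples in the same block always have the same distribution.

For two groups, labelled 0 and 1, write $m_0$ and $m_1$ for the marginal likelihoods under common weights, $H_0$, and independent weights, $H_1$. With prior probability $P_0\in(0,1)$,
$$\operatorname{pr}(H_0\mid X)=\Big(1+\frac{1-P_0}{P_0}\,\frac{m_1}{m_0}\Big)^{-1}.$$
Screening $M$ variables corresponds to $2M$ samples, with the two samples for each variable either joined or separated.

## 3. Asymptotic forms

We first compare the two hypotheses when the group labels are hidden. All proofs are in the Appendix.

Let $\pi^{(0)}$ and $\pi^{(1)}$ be independent weight sequences, let $\lambda\sim\mathrm{Un}(0,1)$ independently, and define
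$$y_k^{(0)}=\lambda\pi_k^{(0)},\qquad y_k^{(1)}=(1-\lambda)\pi_k^{(1)}.$$
Given $y$, draw labels and memberships $(z_i,c_i)$, $i=1,\ldots,n$, independently with $\operatorname{pr}(z_i=j,c_i=k\mid y)=y_k^{(j)}$. Let $p_1$ be their marginal law. Let $p_0$ be the law of $n$ memberships drawn from a single weight sequence.

**Lemma 1.** *There is $\kappa<\infty$, depending only on $\alpha$, such that for every $n$ and $c=(c_1,\ldots,c_n)$,*
$$p_1(c)\le(n+1)^\kappa p_0(c). \tag{2}$$
*For each $\epsilon>0$ there is $C$ such that, for all large $n$ and all $\ell$ and $c$,*
$$p_1(c,\ \text{each group has at least }\epsilon n\text{ members with }c_i>\ell)\le C2^{-\ell}(n+1)^\kappa p_0(c). \tag{3}$$

Thus separate weights improve the marginal likelihood of the unlabelled data by at most a polynomial factor, whatever the data and kernels. Under the null, revealing the labels then costs the alternative a power of $n$ for each direction in which the groups could have differed. A density of infinite order supplies arbitrarily many directions.

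**Theorem 1.** *Suppose that every $f^{(j)}$ is in the support, and let $S'$ be a correct partition.*

*(a) If $S$ is not correct, then $\limsup N^{-1}\log(m_S/m_{S'})<0$ almost surely.*

*(b) If $S$ strictly refines $S'$, and each block of $S'$ that is split has a density of infinite order, then*
$$\frac{\log(m_S/m_{S'})}{\log N}\to-\infty\quad\text{almost surely}.$$

Every correct partition refines the true partition, which joins exactly those samples whose distributions agree. The following is therefore immediate.

**Corollary 1.** *Suppose that all densities are in the support, and that every density common to two or more samples has infinite order. If the true partition has positive prior probability, its posterior probability is $1-o(N^{-a})$ for every $a>0$, almost surely. The same holds for the true set of null variables when screening a fixed number of independent variables, with $P_0$ fixed or given a beta prior.*

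Part (b) is the counterpart for $K=\infty$ of the rate $N^{(K-1)/2}$, with both memberships and kernels unknown. Slow accumulation of evidence for a null is the motivation for nonlocal priors (Johnson & Rossell, 2010). Here the rate exceeds every polynomial without any separation being imposed between the hypotheses.

## 4. Consistency

We now consider two groups and write $\theta=(\mu,v)$ for the mean and variance of a normal distribution.

**Theorem 2.** *Let $f_\theta$ be the normal density and $\Theta=\mathbb R\times(0,\infty)$. Suppose that $H$ has a bounded, continuous, positive density and that $\int(|\mu|+v)^s\,dH<\infty$ for some $s>0$. Let $f^{(0)}$ and $f^{(1)}$ be in the support.*

*(a) If $F^{(0)}\ne F^{(1)}$, then $\operatorname{pr}(H_0\mid X)\to0$ exponentially fast, almost surely.*

*(b) If $F^{(0)}=F^{(1)}$ is not a finite normal mixture, then $\operatorname{pr}(H_1\mid X)=o(N^{-a})$ for every $a>0$, almost surely.*

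*(c) If $F^{(0)}=F^{(1)}$ is a finite normal mixture, there are $0<\gamma<\gamma'<\infty$ such that $N^{-\gamma'}\le\operatorname{pr}(H_1\mid X)\le N^{-\gamma}$ with probability tending to one.*

Every normal-inverse-gamma base measure satisfies these conditions. Part (c) includes a single normal distribution.

The next result needs no support condition. The distributions may, for example, be discrete or singular, or have point masses at 0 and 1.

**Theorem 3.** *Let $f_\theta$ be the normal density truncated to $[0,1]$. Let $\Theta\subset\mathbb R\times(0,\infty)$ be a compact rectangle with nonempty interior, on which $H$ has a continuous positive density. Let $F^{(0)}$ and $F^{(1)}$ be any distributions on $[0,1]$.*

*(a) If $F^{(0)}=F^{(1)}$, then $\operatorname{pr}(H_1\mid X)=o_p(N^{-\gamma})$ for every $\gamma<\alpha/2$.*

*(b) If no probability measure $G$ on $\Theta$ maximizes both $\int\log f_G\,dF^{(0)}$ and $\int\log f_G\,dF^{(1)}$, then $\operatorname{pr}(H_0\mid X)\to0$ exponentially fast, almost surely.*

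The condition in (b) is the analogue of Lock and Dunson's requirement of distinct Kullback–Leibler projections.

**Remark 1.** The results are pointwise in the true distributions. They do not cover hyperpriors on $\alpha$ or $H$, dependence between variables, or a growing number of samples. With more than two samples, we have not treated a repeated density of finite order.

## Appendix: Proofs

Constants $C$ and $c_0>0$ may change between occurrences and do not depend on the sample size.

### A.1. Proof of Lemma 1

Visit the components in order and record how many observations remain unallocated. For one weight sequence, if $r$ remain before a step, then $s$ remain after it with the beta-binomial probability
$$\frac{w_s}{W_r}\quad(0\le s\le r),\qquad w_s=\frac{\Gamma(s+\alpha)}{\Gamma(\alpha)\,s!},\qquad W_r=\sum_{s\le r}w_s.$$
We use
$$w_s\asymp(s+1)^{\alpha-1},\quad W_r\asymp(r+1)^\alpha,\quad \frac{w_r}{W_r}=\frac{\alpha}{\alpha+r},\quad \Big|\log\frac{w_s}{w_{s-1}}\Big|\le\frac Cs.$$

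Under $p_1$ the two groups make such transitions independently, given their initial sizes. Suppose that their remaining counts are $r_0\le r_1$, with $r=r_0+r_1\ge1$. The probability that $s$ remain in total, divided by the corresponding probability under $p_0$, is
$$\rho=\frac{W_r}{W_{r_1}}\sum_{s_0+s_1=s}\frac{w_{s_0}w_{s_1}}{W_{r_0}w_s}\qquad(0\le s_j\le r_j).$$
Put $a=r-s$. We claim that
$$\rho\le\exp(Ca/r). \tag{4}$$

If $a=0$, then $\rho=\alpha(\alpha+r)/\{(\alpha+r_0)(\alpha+r_1)\}\le1$.

For any $a$, we have $W_r/W_{r_1}\le C$ and $w_{\max(s_0,s_1)}\le Cw_s$. Also $\min(s_0,s_1)\le r_0$, and each value of this minimum occurs at most twice in the sum. Hence $\rho\le C$, which proves (4) when $a>r/4$.

If $a\le r/4$, every term has $s_1\ge r/4$, so
$$\frac{w_{s_1}/W_{r_1}}{w_s/W_r}=\frac{w_{s_1}}{w_{r_1}}\,\frac{w_r}{w_s}\,\frac{\alpha+r}{\alpha+r_1}\le e^{Ca/r}\Big(1+\frac{r_0}{r_1}\Big).$$
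The probability that the smaller group loses at most $a$ members is at most $C_1(a+1)/(r_0+1)$. This follows term by term if $a\le r_0/2$, and is trivial otherwise for $C_1\ge2$. Therefore
$$\rho\le e^{Ca/r}\Big(1+\frac{r_0}{r_1}\Big)\min\Big\{1,\frac{C_1(a+1)}{r_0+1}\Big\}. \tag{5}$$
If $r_0+1\ge2C_1(a+1)$, the product of the last two factors is at most one. Otherwise, for $a\ge1$, it is at most $1+8C_1a/r$. This proves (4).

Since $\log\{(r+1)/(s+1)\}\ge a/(2r)$, we obtain $\rho\le\{(r+1)/(s+1)\}^\kappa$, uniformly in the division of $r$ between the groups. These bounds telescope along any sequence of total counts. Both laws of $c$ are exchangeable, so the bound for count sequences gives (2).

On the event in (3), $r_0\ge\epsilon n$ at each of the first $\ell$ steps. By (5), there is $\beta>0$ such that $\rho\le1/2$ at any such step with $a\le\beta n$, for large $n$. At most $1/\beta$ steps have $a>\beta n$, and (3) follows. ∎

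### A.2. Joint support

Let $q_N$ be the true joint density evaluated at the data.

**Lemma 2.** *If every $f^{(j)}$ is in the support and $S'$ is correct, then for every $\epsilon>0$, almost surely $m_{S'}\ge e^{-\epsilon N}q_N$ for all large $N$.*

*Proof.* Index the blocks by $j=1,\ldots,J$, with densities $f^{(j)}$ and mixing measures $G_j$. It suffices to show that, for small $\epsilon$,
$$\operatorname{pr}\{\mathrm{KL}(f^{(j)}\|f_{G_j})<4\epsilon\text{ for all }j\}>0. \tag{6}$$
The conclusion then follows from the strong law, Fubini's theorem and Fatou's lemma, as in Schwartz (1965).

Permuting finitely many pairs $(V_k,\theta_k)$ changes $f_G$ by a factor bounded above and below. By the Hewitt–Savage law, the event $\mathrm{KL}(f^{(j)}\|f_G)<\infty$ therefore has probability one.

Take independent Dirichlet processes $G_1',\ldots,G_J'$ and an independent vector $(G_1'',\ldots,G_J'')$ with common atoms. With positive probability, $\mathrm{KL}(f^{(j)}\|f_{G_j'})<\epsilon$ for all $j$. Let $g_{jL}$ be the sum of the first $L$ terms of $f_{G_j'}$. By monotone convergence there is $L$ for which, with positive probability,
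$$\int f^{(j)}\log\frac{f^{(j)}}{(1-2\epsilon)g_{jL}+\epsilon f_{G_j''}}<4\epsilon\qquad(j=1,\ldots,J). \tag{7}$$

Construct the common atom sequence by concatenating the $J$ lists of $L$ atoms, followed by the atoms of $G''$. Use fresh sticks in the first $JL$ positions and the sticks of $G''$ thereafter. This gives the required prior. For each block, the first $JL$ weights and the remaining mass have a positive density on the simplex. The coefficients in the denominator of (7) sum to at most $1-\epsilon$, so they are dominated by these weights with positive conditional probability. This proves (6). ∎

### A.3. Proof of Theorem 1

For (a), choose two samples in one block of $S$ and a set whose probabilities under their true distributions differ by $2\epsilon>0$. Let $E_N$ be the event that its two empirical frequencies differ by more than $\epsilon$. Under the truth, $E_N$ holds eventually, almost surely. Under model $S$, its probability is at most $Ce^{-c_0N}$ by Hoeffding's inequality. Hence $E(1_{E_N}m_S/q_N)\le Ce^{-c_0N}$. Markov's inequality, the Borel–Cantelli lemma and Lemma 2 give (a).

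For (b), we can pass from $S$ to $S'$ by merging two blocks at a time, so it suffices to treat one merger. Call the two blocks groups 0 and 1. They have a common density $f$ of infinite order and sizes $n_0,n_1$, where $n=n_0+n_1\asymp N$ and $n_j/n\ge\lambda_*>0$. After their weights are integrated out, the other blocks contribute the same factor $Z(\theta)$ to both models, where $\theta=(\theta_1,\theta_2,\ldots)$.

*Step 1: test functions.* Fix $K$ and take $\phi$ from (1). By scaling and adding zero coordinates, assume $|\phi|\le1$ and $d\ge K$. Put $\Phi(\vartheta)=\int\phi f_\vartheta$, $\Phi_k=\Phi(\theta_k)$ and $\phi_*=\int\phi f$. Write $\sigma_K$ for the $K$th largest singular value. There is $\sigma>0$ such that, for every probability measure $G$,
$$\Big|\int\Phi\,dG-\phi_*\Big|\le\sigma\quad\Longrightarrow\quad\sigma_K\Big(\int\Phi\Phi^{\mathsf T}dG\Big)\ge\sigma. \tag{8}$$
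Otherwise, weak compactness gives a probability measure on the closure of $\Phi(\Theta)$ with mean $\phi_*$, supported in a subspace of dimension at most $K-1$. By Carathéodory's theorem, $\phi_*$ is then a convex combination of $K$ points of that closure, contradicting (1).

*Step 2: averaging over labels.* List the $n$ observations in uniformly random order. Under the truth, the label vector $z$ is uniform among vectors with $n_0$ zeros. It is independent of the unlabelled observations $x_1,\ldots,x_n$ and the other samples, which together we denote by $X$. Neither $m_{S'}$ nor $q_N$ depends on $z$.

Put $t=n^{-2/5}$ and $\ell=\lceil\log^2n\rceil$. Let $A$ be the event that $z$ has $n_0$ zeros and both group averages of $\phi$ are within $t$ of $\phi_*$. Under the truth, $\operatorname{pr}(A^c)\le Ce^{-c_0nt^2}$.

Enlarge model $S$ by generating $(y,z,c)$ as in Lemma 1 and drawing $x_i$ from $f_{\theta_{c_i}}$. For fixed $X$, define the finite measure
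$$\mathcal M(E)=E_{y,\theta}\Big\{Z(\theta)\sum_{z,c}1_E\prod_{i=1}^ny_{c_i}^{(z_i)}f_{\theta_{c_i}}(x_i)\Big\}.$$
By (2), its total mass satisfies
$$|\mathcal M|\le(n+1)^\kappa m_{S'}. \tag{9}$$
Since $\int_0^1\lambda^{n_0}(1-\lambda)^{n_1}d\lambda=n_0!\,n_1!/(n+1)!$, averaging over the true law of $z$ gives
$$E(m_S1_A\mid X)=(n+1)\mathcal M(A). \tag{10}$$

*Step 3: reduction to a set of weights.* Define
$$y_k=y_k^{(0)}+y_k^{(1)},\qquad \bar f=\sum_ky_kf_{\theta_k},\qquad b_k=\frac1n\sum_i\phi(x_i)\frac{f_{\theta_k}(x_i)}{\bar f(x_i)}.$$
Then $\sum_ky_k|b_k|\le1$. Fix a small $\epsilon>0$. Let $L$ be the first index at which $\min(R_L^{(0)},R_L^{(1)})<\epsilon$, and let $j$ be a group attaining that minimum. Put
$$T=\sum_{k\ge1}y_k^{(j)}b_k,\qquad \Sigma=\sum_{k\le L}y_k^{(j)}b_k\Phi_k^{\mathsf T}.$$

Let $E_0$ be the event that at least one of
$$\frac1n\sum_i1(z_i=g),\quad \frac1n\sum_i1(z_i=g)\phi(x_i),\quad \frac1n\sum_i1(z_i=g,\,c_i>\ell)\quad(g=0,1),\qquad \Sigma$$
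differs by more than $\epsilon^2$ from its conditional mean given $(y,\theta)$ in the enlarged model. Each is an average of conditionally independent terms of norm at most one. Thus $E_0$ has probability at most $Ce^{-c_1n}$ in that model, for some $c_1>0$. Consequently, under the truth,
$$E\{\mathcal M(E_0)/q_N\}\le Ce^{-c_1n}. \tag{11}$$

Choose $\epsilon$ sufficiently small in terms of $\sigma$ and $\lambda_*$. On $A\setminus E_0$, for large $n$, both mixing measures satisfy the premise of (8). The conditional mean of $\Sigma$ is $\sum_{k\le L}y_k^{(j)}\Phi_k\Phi_k^{\mathsf T}$, and the omitted terms with $k>L$ have total norm below $\epsilon$. Therefore
$$\lambda_*/2\le\lambda\le1-\lambda_*/2,\qquad \sigma_K(\Sigma)\ge\sigma':=\sigma\lambda_*/4. \tag{12}$$

If also $L>\ell$, each group has at least $\epsilon^2n$ members with $c_i>\ell$. By (3), this part of $A\setminus E_0$ has $\mathcal M$-measure at most $C2^{-\ell}n^\kappa m_{S'}$.

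Given $(X,y,\theta)$, the labels are independent under $\mathcal M$, and $T$ is the mean of $n^{-1}\sum_i1(z_i=j)\phi(x_i)$. The conditional probability of $A$ is thus at most $Ce^{-c_0nt^2}$ unless
$$|T-(n_j/n)\phi_*|\le2t. \tag{13}$$
It remains to bound $\mathcal M(E)$, where $E$ is the set of $(y,\theta)$ with specified values of $L\le\ell$ and $j$ that satisfy (12) and (13). There are at most $2\ell$ such sets.

*Step 4: moving mass between groups.* Hold the atoms and the sticks after position $L$ fixed. Write $r_k^{(g)}=\sum_{l>k}y_l^{(g)}$. The masses $y_k^{(g)}$ for $k\le L$ and $g=0,1$, together with $r_L^{(0)}$ and $r_L^{(1)}$, form a point of a simplex. Their prior density is
$$\prod_{g=0}^1\Big\{\alpha^L\,(r_L^{(g)})^{\alpha-1}(r_0^{(g)})^{-\alpha}\prod_{k=1}^{L-1}(r_k^{(g)})^{-1}\Big\}. \tag{14}$$
Under $\mathcal M$, this is multiplied by $Z(\theta)\prod_i\bar f(x_i)$.

For $u\in\mathbb R^d$ with $|u|\le1/\ell$, let
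$$e_k(u)=1/\ell+u^{\mathsf T}\Phi_k\in[0,2/\ell].$$
Let $\Psi_u$ transfer the fraction $e_k(u)$ of $y_k^{(j)}$ to $y_k^{(1-j)}$, for each $k\le L$. This map preserves both $r_L^{(g)}$ and every $y_k$. It therefore preserves $\bar f$ and every $b_k$.

The map is linear and injective, with Jacobian $\prod_{k\le L}\{1-e_k(u)\}\ge c_0$. For group $j$, the factors in (14) can only increase. For the other group, each $r_k$ with $k<L$ is at least $\epsilon\lambda_*/2$ on $E$ and increases by at most $2/\ell$. Since $L\le\ell$, the density falls by at most a constant factor. Hence
$$\mathcal M(\Psi_uE)\ge c_0\mathcal M(E). \tag{15}$$

Now fix a point $\tilde y$, and let $\mathcal U=\{u:\tilde y\in\Psi_uE\}$. Compute $T$ and $\Sigma$ with the specified $L$ and $j$. At the formal preimage $\Psi_u^{-1}\tilde y$, the value of $T$ is
$$T(u)=\sum_{k\le L}\frac{\tilde y_k^{(j)}b_k}{1-e_k(u)}+\sum_{k>L}\tilde y_k^{(j)}b_k.$$
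Both the derivative of $T(u)$ and the value of $\Sigma$ at this preimage equal $\Sigma(\tilde y)+O(1/\ell)$, uniformly in $u$.

If $\mathcal U$ is nonempty, (12) gives $\sigma_K\{\Sigma(\tilde y)\}\ge\sigma'-O(1/\ell)$. Consequently, for large $n$,
$$|T(u)-T(u')|\ge\sigma'|u-u'|/2$$
whenever $u-u'$ lies in the span of the first $K$ right singular vectors of $\Sigma(\tilde y)$. By (13), $\mathcal U$ meets each translate of this subspace in a set of diameter at most $8t/\sigma'$. It therefore occupies a fraction at most $C(\ell t)^K$ of the ball $|u|\le1/\ell$. Averaging (15) over that ball and applying Fubini's theorem gives
$$\mathcal M(E)\le C(\ell t)^K|\mathcal M|.$$

*Step 5: conclusion.* Combining these bounds with (9),
$$\mathcal M(A)\le\mathcal M(E_0)+Cn^\kappa\{2^{-\ell}+e^{-c_0nt^2}+\ell(\ell t)^K\}m_{S'}\le\mathcal M(E_0)+Cn^{\kappa-K/3}m_{S'}.$$
Let $\Omega_N=\{m_{S'}\ge e^{-c_1n/2}q_N\}$. By (10) and (11),
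$$E\{1_{\Omega_N}\min(1,m_S/m_{S'})\}\le Cn^{\kappa+1-K/3}.$$
By Lemma 2, $\Omega_N$ holds eventually, almost surely. Since $K$ is arbitrary and $\kappa$ does not depend on it, Markov's inequality and the Borel–Cantelli lemma give $m_S/m_{S'}=o(N^{-a})$ almost surely for every $a$. ∎

### A.4. Distributions of finite order

Let both groups have distribution $F$. We treat two settings together.

In the *normal case*, the assumptions of Theorem 2 hold and $F$ has a finite normal mixture density $f^*$. In the *truncated case*, the assumptions of Theorem 3 hold and $f^*=f_{G^*}$, where $G^*$ maximizes $\int\log f_G\,dF$. A maximizer exists by weak compactness.

Put
$$g_\theta=f_\theta/f^*,\qquad \zeta(\theta)=1-\int g_\theta\,dF.$$
In the normal case $\zeta\equiv0$. In the truncated case, differentiating along $(1-s)G^*+s\delta_\theta$ shows that $\zeta\ge0$. If $\zeta\equiv0$ there, uniqueness of Laplace transforms gives $dF=f^*dx$ on $[0,1]$.

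Complete $g_\theta\,dF$ to a probability measure by placing mass $\zeta(\theta)$ at an extra point $+\infty$. Replacing the original kernels by these *completed kernels* divides both marginal likelihoods by $\prod_if^*(x_i)$. Denote the results by $\tilde m_0$ and $\tilde m_1$.

In the truncated case let $\Lambda=\Theta$. In the normal case let $\Lambda$ be a union of small closed squares centred at the true component parameters. In both cases $\theta\mapsto g_\theta$ is analytic near $\Lambda$ as a map into $L^2(F)$, whose norm we denote by $\|\cdot\|$. For normal kernels this holds because $|f_\theta|^2/f^*$ has an integrable bound for complex $\theta$ near each true parameter.

**Proposition 1.** *In either case, suppose that $\sum_{k\le K_0}p_kg_{\theta_k^*}=1$ $F$-almost everywhere, for some $\theta_k^*\in\Lambda$ and positive weights summing to one. Then $m_1/m_0=o_p(N^{-\gamma})$ for every $\gamma<\alpha H(\Lambda)/2$.*

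We use Hironaka's resolution theorem in its simultaneous form (Atiyah, 1970; Watanabe, 2009). Near a compact set, finitely many nonzero real analytic functions can be pulled back by a proper surjective analytic map, an isomorphism off a null set, so that they and the Jacobian are locally monomials times nonvanishing functions. It has two consequences for functions analytic near a compact box.

**(R1)** *Let $Q$ be real analytic and not identically zero. Suppose that $\xi$ has a density on the box comparable to a product of powers of the distances to its faces. Then $\log\operatorname{pr}\{|Q(\xi)|\le u\}/\log u$ has a limit in $(0,\infty]$ as $u\downarrow0$.*

To see this, resolve $Q$ and the equations of the faces. Up to constant factors in the probability and in $u$, the probability becomes a finite sum of integrals $\int_{[0,1]^p}1(w^a\le u)w^\beta dw$, with all $\beta_i>-1$. Such an integral has exponent $\min_i(\beta_i+1)/a_i$.

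**(R2)** *Let $\Delta$ be analytic with values in a Hilbert space. Every sequence $\Delta(\xi_r)/\|\Delta(\xi_r)\|$, with $\xi_r$ in the box, has a subsequence converging in norm to a finite linear combination of partial derivatives of $\Delta$, including order zero, at a point of the box.*

To see this, resolve $\|\Delta\|^2$, lift the sequence and pass to a convergent subsequence. In coordinates centred at its limit, $\|\Delta\|\asymp|w^a|$. The power series of $\Delta$ is then divisible by $w^a$, with a quotient that is nonzero at the origin. A further subsequence converges to a multiple of this Taylor coefficient, and the chain rule gives the stated form.

*Proof of Proposition 1.* Fix a small $\eta>0$ and put
$$t=N^{-1/2+\eta},\qquad \tau=N^{-1/2+2\eta}.$$
Let $h=1$ if $\zeta\equiv0$, and $h=2$ otherwise. Write $g_G=\int g_\theta\,dG$ and define
$$D(G)=\sup_x\Big|\int_{(-\infty,x]}(g_G-1)\,dF\Big|,\qquad U=\Big\{G:D(G)\le t,\ \int\zeta\,dG\le t^2\Big\}.$$

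*Step 1: an upper bound for $\tilde m_1$.* Let $A$ be the event that both empirical distribution functions are uniformly within $t/2$ of $F$. Its probability tends to one. Suppose that group $j$ is generated from the completed kernels with mixing measure $G\notin U$. The probability that $A$ holds and no observation equals $+\infty$ is at most $2e^{-c_0Nt^2}$. This follows from Hoeffding's inequality if $D(G)>t$, and from the bound $(1-t^2)^{N_j}$ otherwise. Thus
$$E(1_A\tilde m_1)\le\operatorname{pr}(G^{(0)}\in U,\ G^{(1)}\in U)+Ce^{-c_0N^{2\eta}}. \tag{16}$$

*Step 2: boundedly many components carry almost all the mass.* We show that, for every $a>0$, there is a fixed $L\ge K_0$ with
$$\operatorname{pr}(G\in U,\ R_L>\tau^h)=O(N^{-a}). \tag{17}$$

If $h=2$, the event requires $V_k\zeta(\theta_k)\le N^{-2\eta}$ for every $k\le L$. These requirements are independent, and each has polynomially small probability by (R1). A large $L$ gives (17).

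Suppose that $h=1$, so that $g_\theta\,dF=f_\theta\,dx$. Fix an integer $K$, put $B=N^{\eta/(4K)}$, and define
$$\Phi(\theta)=\Big(\int_{-B}^Bx^lf_\theta(x)\,dx\Big)_{l=0}^{K-1}.$$
Integration by parts shows that, for $G\in U$, the vector $\int\Phi\,dG$ lies in a fixed ball of radius $CN^{\eta/4}t$.

Divide the indices into consecutive blocks of length $K$. Call a block *good* if the matrix with columns $\Phi(\theta_k)$ has smallest singular value at least $N^{-\eta/4}$, and $\prod(1-V_k)\ge N^{-1/K}$ over the block. We claim that a block fails to be good with probability $O(N^{-\gamma_1})$, for some $\gamma_1>0$.

The stick condition fails with probability at most $KN^{-\alpha/K^2}$. In the truncated case, the determinant of the moment matrix is analytic. It is not identically zero, since no nonzero polynomial is orthogonal to every $f_\theta$. Thus (R1) proves the claim.

In the normal case, the determinant of the untruncated moment matrix is a polynomial in the parameters. It is nonzero, since it reduces to a Vandermonde determinant when all variances vanish. For any $\beta>0$, outside an event of polynomially small probability, all $|\mu_k|$ and $v_k$ in the block are at most $N^\beta$. The sublevel set at height $u$ of a fixed nonzero polynomial occupies a fraction at most $Cu^{c_0}$ of this box, by the Remez inequality. Because $H$ has bounded density, for small $\beta$ the determinant exceeds $N^{-\eta/8}$ in absolute value, except with polynomially small probability. The entries are $O(N^{K\beta})$, so the smallest singular value is then at least $c_0N^{-\eta/8-K^2\beta}$. For small $\beta$ this exceeds $2N^{-\eta/4}$, and truncation at $B$ changes the entries by less than any power of $N^{-1}$. The claim follows.

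Now fix a block among the first $L$ indices. Condition on all atoms and on the sticks outside the block. Let $R$ be the mass remaining before the block and $\omega_k=\pi_k/R$ its local weights. Let $\Phi'$ be the mean of $\Phi$ under the normalized measure after the block. Then
$$\int\Phi\,dG=\text{constant}+R\sum_k\omega_k\{\Phi(\theta_k)-\Phi'\}.$$
For a good block, the matrix in this sum is a rank-one perturbation of its moment matrix. It therefore has $K-1$ singular values at least $N^{-\eta/4}$. If $R>\tau$, the requirement $G\in U$ confines $\omega$ to a set of volume $O(N^{-(K-1)\eta/2})$.

The density of $\omega$ is at most $C(1-\sum\omega_k)^{-K}$, which is at most $CN$ when the stick condition holds. The probability that this block is good, $R_L>\tau$ and $G\in U$ is thus $O(N^{1-(K-1)\eta/2})$. Choose $K$ to make this $O(N^{-a})$. Then choose $L$ to contain at least $a/\gamma_1$ blocks. The blocks are independent, so (17) follows.

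*Step 3: comparison of distances.* For $I\subset\{1,\ldots,L\}$, let
$$\Delta_I=\sum_{k\in I}\pi_kg_{\theta_k}-1.$$
Call $I$ *admissible* if $\theta_k\in\Lambda$ for all $k\in I$. In the truncated case we allow only $I=\{1,\ldots,L\}$. We claim that there is $C$ such that every $G$ has an admissible $I$ with
$$\|\Delta_I\|\le C\{D(G)+R_L\}. \tag{18}$$

In the truncated case, failure of (18) and (R2) would give a limit $g$ with $\|g\|=1$ and $\int_{(-\infty,x]}g\,dF=0$ for every $x$. This is impossible.

In the normal case, choose unions of concentric closed squares $\Lambda_0\subset\cdots\subset\Lambda_{L+1}=\Lambda$, each contained in the interior of the next. Some shell $\Lambda_{r+1}\setminus\Lambda_r$ contains none of $\theta_1,\ldots,\theta_L$. Take $I=\{k\le L:\theta_k\in\Lambda_r\}$.

If (18) fails, there is a sequence with $I$ and $r$ fixed and $\{D(G)+R_L\}/\|\Delta_I\|\to0$. By (R2), along a subsequence $\Delta_I/\|\Delta_I\|\to g$, where $\|g\|=1$. Moreover, $gf^*$ is a finite sum of polynomials times normal densities with parameters in $\Lambda_r$. The distribution functions of the positive measures
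$$\|\Delta_I\|^{-1}\sum_{k\le L,\ k\notin I}\pi_kf_{\theta_k}(x)\,dx$$
converge uniformly to $-\int_{-\infty}^xg\,dF$. These measures are therefore tight and have an absolutely continuous limit. Hence $-gf^*$ is a finite nonnegative combination of normal densities with parameters outside the interior of $\Lambda_{r+1}$. Distinct normal densities are linearly independent over the polynomials, so $g=0$. This contradiction proves (18).

*Step 4: a common exponent.* Define
$$Q_I=\begin{cases}\|\Delta_I\|^2,&h=1,\\ \|\Delta_I\|^2+\sum_{k\le L}\pi_k\zeta(\theta_k)+R_L,&h=2,\end{cases}$$
and
$$\psi(u)=\operatorname{pr}(Q_I\le u^2\text{ for some admissible }I).$$
Each $Q_I$ is analytic in the sticks and the relevant atoms. Applying (R1) to finitely many boxes gives $\psi(u)=u^{b+o(1)}$ for some $b$.

The exponent $b$ may depend on $L$, and hence on $\eta$, but it has a bound that does not. Indeed $\zeta(\theta_k^*)=0$, so placing the first $K_0$ atoms and weights within $c_0u^2$ of $(\theta_k^*,p_k)$ ensures the event defining $\psi(u)$. This gives
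$$b\le b_0:=6K_0+2\alpha.$$

Take $a=b_0+2\alpha+1$ in (17). By (18), if $G^{(0)}\in U$ and $R_L^{(0)}\le\tau^h$, then $Q_I\le C\tau^2$ for some admissible $I$. The sticks of group 1 are independent of this event. Also $-\log R_L^{(1)}$ has a gamma distribution with shape $L$ and rate $\alpha$, so
$$\operatorname{pr}(R_L^{(1)}\le\tau^h)=\tau^{h\alpha+o(1)}.$$
Since $h\ge1$, (16) and (17) yield
$$\tilde m_1=O_p(\tau^{b+\alpha+o(1)}+N^{-a}). \tag{19}$$

*Step 5: a lower bound for $\tilde m_0$.* Put $u=N^{-1/2-\eta}$. Choose $I$ for which the event that $I$ is admissible and $Q_I\le u^2$ has probability at least $2^{-L}\psi(u)$. On this event the total weight outside $I$ is at most $u$. For $h=1$, this is because that weight equals $-\int\Delta_I\,dF$.

Require also that the other atoms among the first $L$ lie in $\Lambda$, and that the normalized remainder $G'$ after position $L$ satisfies $G'(\Lambda^c)\le u$. These requirements are independent of the preceding event. Since $G'$ is a Dirichlet process, they have probability at least $c_0u^{\alpha H(\Lambda^c)}$.

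On the resulting event, the part of $g_G$ contributed by atoms in $\Lambda$ is within $Cu$ of 1 in $L^2(F)$. All remaining mass, including that at $+\infty$, is $O(u^2)$. The Hellinger distance between the completed mixture and $F$ is therefore $O(u)$.

The total variation distance between their $N$-fold products is thus $O(N^{-\eta})$. It follows that $\prod_ig_G(x_i)\ge1/2$ with probability $1-O(N^{-\eta})$, uniformly over these $G$. By Fubini's theorem and Markov's inequality, with probability tending to one,
$$\tilde m_0\ge u^{b+\alpha H(\Lambda^c)+o(1)}. \tag{20}$$

Dividing (19) by (20) gives
$$m_1/m_0=O_p\big(N^{-\alpha H(\Lambda)/2+3\eta(b_0+\alpha)+o(1)}\big).$$
Since $\eta$ is arbitrarily small and $b_0$ does not depend on it, the proposition follows. ∎

### A.5. Proof of Theorem 2

Part (a) is Theorem 1(a), with $S'$ separating the groups. Part (b) is Theorem 1(b), because the common density has infinite order. The upper bound in (c) is Proposition 1.

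For the lower bound, let the common density have $K_0$ components. Under $H_1$, require the first $K_0$ atoms, and the first $K_0$ weights of both groups, to lie within $N^{-2}$ of their true values. This event has prior probability at least $N^{-C}$. On it, the joint law of the observations is within $O(N^{-1})$ of the truth in total variation. The argument for (20) gives $\tilde m_1\ge N^{-C}/4$ with probability tending to one. Since $E(\tilde m_0)\le1$, the lower bound follows. ∎

### A.6. Proof of Theorem 3

For (a), use the completed kernels of Appendix A.4, which leave the Bayes factor unchanged. Their mixture under $G^*$ is exactly $F$. The Kullback–Leibler divergence from $F$ to their mixture under $G$ is
$$\int\log(f^*/f_G)\,dF.$$
This is weakly continuous in $G$, and the Dirichlet process has full weak support on $\Theta$. Thus $F$ is in the support for the completed kernels. If it has infinite order for these kernels, Theorem 1(b) applies.

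Otherwise there is $K$ for which (1) fails for every $\phi$. For each $\phi$, the parameters of the $K$-component mixtures matching $\int\phi\,dF$ form a nonempty closed subset of a compact space. Concatenating test functions shows that these sets have the finite intersection property. A single finite mixture therefore matches every $\phi$ and equals $F$. Proposition 1 applies with $H(\Lambda)=1$, proving (a).

For (b), write $\mathcal L_j(G)=\int\log f_G\,dF^{(j)}$ and $\lambda_j=\lim N_j/N$. The functions $\log f_G$ are uniformly bounded and uniformly Lipschitz on $[0,1]$, so their sample averages converge uniformly in $G$, almost surely. Under $H_1$, the pair of mixing measures has full weak support, since any pair can be approximated by measures on one finite set. Consequently,
$$\frac1N\log\frac{m_1}{m_0}\to\lambda_0\max_G\mathcal L_0(G)+\lambda_1\max_G\mathcal L_1(G)-\max_G\{\lambda_0\mathcal L_0(G)+\lambda_1\mathcal L_1(G)\}$$
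almost surely. All the maxima are attained, so the limit is positive when there is no common maximizer. ∎
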